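\documentclass[11pt,leqno]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Nind}{N_{\text{index}}}
\newcommand{\Nval}{N_{\text{value}}}

\begin{document}

\title{On The Hardness Of Partitioning For Variable Block Row Format:\\
A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Variable Block Row (VBR) format cuts the rows and columns of a sparse
matrix into intervals and stores each nonzero block as a dense array. Ahrens
and Boman proved that choosing the best intervals is NP-hard under two cost
models. The first charges $1$ per stored entry and a constant $s \geq 1$ per
stored block. The second counts only the blocks. Both results hold for all
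fixed limits of at least $2$ on block height and width (finite limits in the
second model), and both persist when the row and column partitions must agree.
We give a short proof of these results by reduction from Maximum Independent
Set. Each vertex receives two rows and two columns, and the cost is an explicit
quadratic function of which pairs are merged. This removes the large gadgets
and the sixteen-case analysis of the original proof. A small change to the same
matrix handles the second model, and the symmetric case needs no further
reduction.
\end{abstract}

\section{Introduction}

The nonzeros of a \textbf{sparse} matrix often lie in clusters. A format that
stores a cluster as one dense block needs a single index for the whole cluster,
but it must also store any zeros that the block covers. The Variable Block Row
(\textbf{VBR}) format \cite{saad,oski,vuducmoon} obtains its blocks by dividing
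the rows into intervals and the columns into intervals. Anyone who uses the
format must decide where these divisions go.

Ahrens and Boman \cite{ab} showed that the best row division can be found by
dynamic programming once the column division is fixed. They also proved that
optimizing both together is NP-hard, and theirs is the only proof we know. It
reduces from Maximum Cut, giving each vertex three active rows and each edge
three active columns. Three rows can be partitioned in four ways, of which only
two encode a side of the cut. For the cost that charges $s$ per block and $1$
per entry, the unwanted partitions are excluded by gadgets whose side length is
quadratic in $s$, and the gadgets are verified by checking sixteen pairs of row
and column partitions. Different gadgets are used when only blocks are counted.
One more reduction covers the symmetric case, in which the two partitions must
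be equal.

We reprove these results for the same parameters: every constant $s \geq 1$ and
all fixed block size limits of at least $2$, which must be finite when only
blocks are counted. Our reduction gives each vertex just two rows and two
columns. Two rows are either merged or not, and we let both choices carry
meaning, so there are no unwanted partitions of them to exclude. In essence our
matrix is the adjacency matrix of a graph with every row and column doubled,
plus the identity. The identity favors merging the rows and the columns of the
same vertex. The edges discourage doing so at two adjacent vertices. A border
of isolated nonzeros sets the price of a merge so that the optimum selects a
maximum independent set. The only outside result we need is the NP-hardness of
Maximum Independent Set on cubic graphs.

\section{Partitioning}

We follow the notation of \cite{ab}. A \textbf{row partition} $\Pi$ of a matrix
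$A$ divides its rows into intervals, called \textbf{parts}. A \textbf{column
partition} $\Phi$ does the same for its columns. A row part and a column part
intersect in a \textbf{block}. VBR stores all the entries of every block that
contains a nonzero, and no entries of the other blocks. We write
$\Nind(A,\Pi,\Phi)$ for the number of stored blocks and $\Nval(A,\Pi,\Phi)$ for
the total number of entries in them, and we drop the arguments when they are
understood.

\section{Partitioning Problem Statement}

We consider the two cost models
\begin{align}
    f(A,\Pi,\Phi) &= s \cdot \Nind + \Nval, \label{eq:memory}\\
    f(A,\Pi,\Phi) &= \Nind. \label{eq:blocks}
\end{align}
The first approximates memory use, with $s$ the size of an index relative to
the size of a value.

\begin{definition}[Block Partitioning]\label{prob:vbr}
Fix a cost model $f$ and limits $u_{\max}$ and $w_{\max}$. Given $A$, find
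$\Pi$ and $\Phi$ that minimize $f(A,\Pi,\Phi)$, subject to every row part
having at most $u_{\max}$ rows and every column part having at most $w_{\max}$
columns.
\end{definition}

Under \eqref{eq:memory} we allow the limits to be infinite. Under
\eqref{eq:blocks} we take them to be finite, since without limits a single
block is optimal.

\subsection{Related Reductions}

Three devices in our proof come from \cite{ab}: runs of zero rows that keep
different vertices apart, repeated one-column patterns that bias the row
partition, and groups of $u_{\max}+1$ rows that cannot fit in one part.

Reductions laid out like an adjacency matrix are known for other grid problems.
Ya\c{s}ar et al.\ \cite{yasar}, extending Grigni and Manne \cite{grigni}, give
each vertex two rows and two columns to show that symmetric rectilinear load
balancing is NP-hard. Closest to our layout is the reduction of Watel and
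Poirion \cite{watel} from Clique to matrix contraction. There a diagonal tile
rewards contracting both a row and a column of one vertex, and off-diagonal
tiles forbid conflicting choices. In both problems the conflicts are enforced
by hard constraints. Here they must be expressed through the cost, which takes
the form of a bipartite $0$--$1$ quadratic program \cite{punnen}. Coupling two
copies of each variable by a diagonal term, and writing Independent Set with a
penalty for each edge, are standard techniques for such programs. Independent
sets in cubic graphs were also used by Pinar and Vassilevska \cite{pinar} to
show that packing unaligned dense blocks is NP-hard.

\section{Optimal VBR Partitioning is NP-Hard}

Our reductions start from the following problem.

\begin{definition}[Cubic Maximum Independent Set]\label{prob:mis}
Given a simple graph $G=(V,E)$ in which every vertex has degree $3$, find a
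largest set of pairwise nonadjacent vertices.
\end{definition}

This problem is NP-hard. Mohar \cite{mohar} proves it, in the complementary
form of minimum vertex cover, even for $2$-connected cubic planar graphs. The
case of maximum degree $3$ goes back to \cite{gjs}.

Let $V=\{1,\dots,n\}$. For $Z \subseteq V$, let $e(Z)$ be the number of edges
with both endpoints in $Z$. Deleting one endpoint of each such edge leaves an
independent set $I_Z \subseteq Z$ with
\begin{equation}\label{eq:delete}
    |I_Z| \geq |Z| - e(Z).
\end{equation}

\begin{theorem}\label{thm:memory}
For every constant $s \geq 1$ and all limits $u_{\max}, w_{\max} \geq 2$,
finite or infinite, Block Partitioning with the cost $f = s\cdot\Nind + \Nval$
is NP-hard.
\end{theorem}

\begin{proof}
Let $G$ be a cubic graph, and set $p = \lceil 13s/2 \rceil - 2$. We construct a
matrix $A$, compute the cost of its partitions, and read a maximum independent
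set from an optimal one.

\medskip\noindent\textbf{The matrix.}
The rows of $A$ are arranged in \textbf{groups}. Each vertex has a group of two
rows, and these are followed by $p$ \textbf{border} groups of one row each.
Consecutive groups are separated by $\lceil s \rceil$ zero rows, called
\textbf{filler}. The columns are arranged in the same way. A row group and a
column group intersect in a \textbf{tile}. The nonzero tiles are those in
Table~\ref{tbl:tiles}, and all other entries are zero. Thus $A$ is symmetric
and has $O(n)$ rows.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcccc}
Row group, column group & Pattern & Count & Stored blocks & Stored entries\\
\hline
\rule{0pt}{4.2ex}$i$, $j$ with $\{i,j\} \in E$ &
  $\begin{bmatrix} * & * \\ * & * \end{bmatrix}$ & $3n$ &
  $(2-x_i)(2-y_j)$ & $4$\\[2.6ex]
$i$, $i$ &
  $\begin{bmatrix} * & 0 \\ 0 & * \end{bmatrix}$ & $n$ &
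  $2 - x_iy_i$ & $2 + 2(x_i + y_i - x_iy_i)$\\[2.6ex]
$i$, border &
  $\begin{bmatrix} 0 \\ * \end{bmatrix}$ & $pn$ & $1$ & $1 + x_i$\\[2.6ex]
border, $j$ &
  $\begin{bmatrix} 0 & * \end{bmatrix}$ & $pn$ & $1$ & $1 + y_j$\\
\end{tabular}
\caption{The edge, diagonal, and border tiles of $A$, where $*$ marks a
nonzero. Each edge gives two tiles, $(i,j)$ and $(j,i)$. The variable $x_i$
(resp.\ $y_i$) is $1$ if the two rows (resp.\ columns) of vertex $i$ share a
part, and $0$ otherwise.}
\label{tbl:tiles}
\end{table}

\medskip\noindent\textbf{The cost.}
Take any $\Pi$ and $\Phi$ within the limits, and split $\Pi$ before and after
every filler row. A stored block whose rows met $k$ groups becomes at most $k$
stored blocks, which adds at most $(k-1)s$ to the cost. It also loses at least
$(k-1)\lceil s\rceil$ stored filler entries. So the cost does not increase.
After treating $\Phi$ likewise, we may assume that every stored block lies
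inside one tile.

The cost now depends only on the variables $x_i$ and $y_i$, and the last two
columns of Table~\ref{tbl:tiles} give the contribution of each tile. An edge
tile is always stored in full. The nonzeros of a diagonal tile share a block
exactly when $x_i=y_i=1$, and its zeros are stored exactly when $x_i=1$ or
$y_i=1$. The zero of a border tile is stored exactly when it is merged with the
nonzero. Define
\[
    Z = \{i : x_i = y_i = 1\}, \qquad
    t = \sum_{i}(x_i + y_i), \qquad
    q = \sum_{(i,j)\,:\,\{i,j\} \in E} x_i y_j .
\]
Then
\begin{equation}\label{eq:bounds}
    t \geq 2|Z| \quad\text{and}\quad q \geq 2e(Z),
    \quad\text{with equality in both when } x = y.
\end{equation}
Every vertex has three neighbors, so summing the table gives
\begin{align*}
    \Nind &= (14+2p)n - 6t - |Z| + q,\\
    \Nval &= (14+2p)n + (p+2)t - 2|Z|.
\end{align*}
Put $c = (s+1)(14+2p)n$, $a = p+2-6s$, and $g = s+2-2a$. We obtain
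\begin{equation}\label{eq:cost}
    f = c + a\,(t - 2|Z|) - g\,|Z| + s\,q.
\end{equation}
Our choice of $p$ gives $s/2 \leq a < s/2+1$. Hence $a \geq 0$ and
$0 < g \leq 2 \leq 2s$.

\medskip\noindent\textbf{The optimum.}
By \eqref{eq:cost}, \eqref{eq:bounds}, and \eqref{eq:delete},
\[
    f \;\geq\; c - g|Z| + 2s\,e(Z)
      \;\geq\; c - g\bigl(|Z| - e(Z)\bigr)
      \;\geq\; c - g|I_Z|.
\]
Conversely, let $I$ be any independent set. Merge the two rows and the two
columns of each vertex in $I$, and leave every other row and column in a part
of its own. These partitions respect the limits and have $Z=I$, $t=2|I|$, and
$q=0$, so they cost $c - g|I|$.

If $\Pi$ and $\Phi$ are optimal, it follows that
$c - g|I_Z| \leq f \leq c - g|I|$ for every independent set $I$. Since $g>0$,
the set $I_Z$ is a maximum independent set. Both $A$ and $I_Z$ can be computed
in polynomial time.
\end{proof}

When only blocks are counted, stored zeros are free, so the border tiles above
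no longer charge for a merge. We restore the charge with one more nonzero in
each border tile.

\begin{theorem}\label{thm:blocks}
For all fixed finite limits $u_{\max}, w_{\max} \geq 2$, Block Partitioning
with the cost $f = \Nind$ is NP-hard.
\end{theorem}

\begin{proof}
Build the matrix above with $p=6$, separating the groups by $u_{\max}$ filler
rows and $w_{\max}$ filler columns, so that no part can meet two groups. Extend
the row group of each vertex to $u_{\max}+1$ rows by appending zero rows. Then
place a nonzero wherever the last row of such a group meets a border column.
Do the same for the column groups, using $w_{\max}$. Let $x_i$ (resp.\ $y_i$)
record whether the first two rows (resp.\ columns) of vertex $i$ share a part,
and define $Z$, $t$, and $q$ as before.

The edge and diagonal tiles have gained no nonzeros, so their block counts are
still those of Table~\ref{tbl:tiles}. A border tile in the rows of vertex $i$
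now has nonzeros in rows $2$ and $u_{\max}+1$ of the group. If $x_i=1$, these
rows lie in different parts, because a part containing row $1$ cannot reach row
$u_{\max}+1$. The tile therefore has at least $1+x_i$ stored blocks. Likewise,
a border tile in the columns of vertex $j$ has at least $1+y_j$. Summing, and
using \eqref{eq:bounds} and \eqref{eq:delete},
\[
    \Nind \;\geq\; (14n - 6t - |Z| + q) + (12n + 6t)
          \;=\; 26n - |Z| + q
          \;\geq\; 26n - |I_Z|.
\]
Conversely, let $I$ be any independent set. Divide the row group of each vertex
$i$ into two parts, by splitting off its last row if $i \in I$ and its first
row otherwise. Do the same for the columns, and leave every remaining row and
column in a part of its own. These partitions respect the limits, and $x=y$ is
the indicator vector of $I$. Each border tile meets its lower bound and $q=0$,
so $\Nind = 26n - |I|$. As before, optimal partitions make $I_Z$ a maximum
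independent set.
\end{proof}

\begin{corollary}\label{cor:symmetric}
Theorems \ref{thm:memory} and \ref{thm:blocks} remain true when $A$ is
symmetric and we require $\Pi = \Phi$.
\end{corollary}

\begin{proof}
A common partition must obey both limits, so we may replace each limit by the
smaller of the two. Both constructions then produce symmetric matrices, and the
partitions built from an independent set satisfy $\Pi=\Phi$. The lower bounds
hold for all partitions, so both proofs apply unchanged.
\end{proof}

\subsection{Extensions}

The proofs above are complete, and we close with two optional variations. Both
add border groups with \textbf{full} tiles, which have nonzeros in the first
two rows (or columns) of a vertex. A full tile in the rows of vertex $i$ has
$2-x_i$ stored blocks, and in the setting of Theorem~\ref{thm:memory} it has
$2$ stored entries. The same holds for columns with $y_i$.

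First, the reductions can start from an arbitrary graph of maximum degree
$d \geq 1$. Add $2d$ border groups, and give vertex $i$ full tiles in
$2(d-\deg i)$ of them, on both the row and the column side. Apart from constant
terms, the only change is that $-6t$ in the block count becomes $-2dt$. Take
$p = \lceil (2d+\frac12)s\rceil - 2$ in Theorem~\ref{thm:memory} and $p=2d$ in
Theorem~\ref{thm:blocks}.

Second, Theorem~\ref{thm:memory} also holds for every constant $0<s<1$, since
its proof needs only $a \geq 0$ and $0 < g \leq 2s$. For a cubic graph, take
$p=6$ and add $r$ border groups with full tiles at every vertex. Then
\eqref{eq:cost} holds with a new constant $c$, with $a = 8-(6+r)s$, and with
$g = (13+2r)s-14$. The least $r$ for which $g>0$ gives $g \leq 2s$, and hence
$a = (s+2-g)/2 > 0$.

\section{Conclusions}

The hardness results of Ahrens and Boman follow from one matrix built from
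tiles with at most four nonzeros each. Under the cost $s\cdot\Nind+\Nval$, the
problem is already hard when the only real decisions are whether to merge
certain disjoint pairs of rows and pairs of columns. Like the original
theorems, ours leave out the charge per part that appears in the exact VBR
memory footprint. With such a charge the filler is no longer free, and the
argument would have to account for it.

\end{document}
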